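# Contextual Bandits with Decision Trees of Unknown Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection over decision-tree policies in contextual bandits. For low-dimensional contexts, we give an algorithm that competes with every dyadic decision tree at once, without knowing its size, shape or splitting variables. Its regret is at most $17\,\mathrm{Err}(g)+\tilde{\mathcal O}\big(\sum_{\Lambda}\sqrt{Kn_\Lambda}\big)$ for every tree $g$, where $K$ is the number of arms, $\mathrm{Err}(g)$ is the regret of $g$, and $n_\Lambda$ counts the visits to its leaf $\Lambda$. Up to logarithms, the second term is unavoidable even when the partition is known. The bound needs no realizability and holds for any oblivious sequence of contexts and reward distributions. For high-dimensional contexts, we prove that no algorithm has such a guarantee, even with i.i.d. contexts and realizable rewards. With $d$ binary features and horizon $T$, the price of not knowing the tree size is $T^{o(1)}$ if and only if $d=o(\log T)$. It equals $T^{1/6+o(1)}$ when $\log T\ll d\le T^{o(1)}$.

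## 1 Introduction

In a contextual bandit, a learner sees a context, chooses an action and observes the reward of that action only. Decision trees are natural policies for this task, since they divide the population into readable segments and assign an action to each [7]. The right number of segments is rarely known. In supervised learning this costs little: a penalized tree does nearly as well as the best tree of any size [5, 15, 18].

With bandit feedback, the size also determines how much to explore. If the number $S$ of leaves is known, exponential weights has regret $\tilde{\mathcal O}(\sqrt{KST})$ against the best such tree [1]. If it is unknown, general-purpose methods give $\tilde{\mathcal O}(B+KST/B)$ for a budget $B$ fixed in advance [11]. Foster, Krishnamurthy and Luo [9] asked whether such a loss can be avoided. Marinov and Zimmert [11] showed that for arbitrary policy classes it cannot.

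Their counterexamples do not decide the question for the size of a tree. One uses an adaptive adversary. The other uses a context dimension exponential in the complexity of the class, and gives a tight trade-off only for *proper* algorithms, which select a policy before seeing the context. In this work we settle the question for decision trees, and find that the answer depends on the dimension.

### 1.1 Main contributions

**Impossibility result.** Fix $\epsilon>0$, and take two arms and i.i.d. uniform contexts with $d\ge C_\epsilon\log S$ binary features. Theorem 2 shows, over the range of $B$ stated there, that regret $B$ on one-leaf instances forces regret $\Omega(S^{1-\epsilon}T/B)$ on some $S$-leaf instance. This extends the stochastic trade-off of [11] to all algorithms, up to the exponent $\epsilon$.

**Algorithm design and analysis.** We propose the *Pilot-and-Refer* (PAR) algorithm.

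1. In fixed dimension, PAR matches, up to logarithms, the minimax regret of a learner that is told the partition (Theorem 1). Its time per round is polynomial in $K$ and $\log T$.
2. With no tuning, PAR adapts to anisotropic smoothness measured in $L^1$, which includes bounded variation. It also adapts to regular decision boundaries with arbitrarily rough rewards (Corollary 2).

**The price of adaptation.** Together, the two bounds place the threshold for adaptation at $d\asymp\log T$ and give the exact exponent above it (Theorem 3).

| Result | Known to the learner | Contexts | Regret (two arms) |
|---|---|---|---|
| [1] | $S$ | any | $\tilde{\mathcal O}(\sqrt{ST})$ |
| [11] | nothing | any | $\tilde{\mathcal O}(B+ST/B)$ |
| Theorem 1 | nothing | oblivious, $d$ fixed | $\tilde{\mathcal O}(\sum_\Lambda\sqrt{n_\Lambda})\le\tilde{\mathcal O}(\sqrt{ST})$ |
| Theorem 2 | nothing | i.i.d., $d\ge C_\epsilon\log S$ | $\Omega(S^{1-\epsilon}T/B)$ |

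*Table 1: Regret when a tree with $S$ leaves is optimal. Here $B$ is the regret allowed on one-leaf instances.*

### 1.2 Related work

**Model selection and nonparametric bandits.** Positive model selection results were obtained in [8] for nested linear reward models under an eigenvalue condition. For Hölder rewards, the minimax rates with known smoothness are given in [13, 14]. Gur, Momeni and Wager [10] show that adaptation to smoothness can fail under a margin condition, and restore it under self-similarity. We use neither condition, and do not seek the faster rates that a margin permits.

**Oracle inequalities for trees.** Such inequalities are known for dyadic regression trees [5] and for general empirical-risk-minimizing trees [18]. Scott and Nowak [15] showed that penalizing each leaf by the square root of its mass gives better classification rates than penalizing the size. Theorem 1 is a bandit counterpart of their result.

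**Non-stationary bandits.** When the context is the time index, a tree is a sequence of switches. Adaptation to their number is possible by starting fresh learners at random times and scales [2, 4, 16, 17]. We borrow this device, and our decomposition into segments follows Suk and Kpotufe [16]. Those algorithms restart when they detect a change. Here the candidate cells cross each other and are visited in arbitrary order, so a detection does not say where to split.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, and $C,c$ for positive absolute constants. The symbol $\tilde{\mathcal O}$ hides logarithmic factors. In statements about fixed dimension, their exponent may depend on $d$. We have not optimized constants.

## 2 Problem setup and preliminaries

**Online model.** There are $K\ge2$ arms and a known horizon $T\ge2$. Before play, the environment fixes contexts $x_1,\dots,x_T\in\mathcal X$ and the laws of independent reward vectors $Y_t\in[0,1]^K$ with means $f_t$. In round $t$, the learner sees $x_t$, plays $a_t$ and observes $Y_t(a_t)$. Random contexts drawn independently of the learner are covered by conditioning on them.

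**Tree model.** Let $\mathcal R$ be a family of nonempty subsets of $\mathcal X$, called *cells*. We assume that $\mathcal X\in\mathcal R$ and that each point lies in at most $m$ cells. A *tree* $g$ is a finite binary tree of cells with root $\mathcal X$, in which every internal node is partitioned by its children and every leaf is labeled by an arm. We write $g(x)$ for the label at $x$, $S(g)$ for the number of leaves, and $J(g)$ for the larger of $1$ and the depth. There are two main examples.

- *Binary features.* Here $\mathcal X=\{0,1\}^d$ and the cells are the subcubes. This gives all decision trees, with $m=2^d$ and $J\le d$.
- *Continuous features.* Here $\mathcal X=[0,1)^d$ and the cells are products of dyadic intervals of length at least $2^{-\lceil\log_2T\rceil}$. Each node may halve any coordinate. We have $m=(\lceil\log_2T\rceil+1)^d$ and $J\le d\lceil\log_2T\rceil$.

**Performance metrics.** Let $f_t^*=\max_af_t(a)$ and $n_R=|\{t:x_t\in R\}|$. Define

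$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(f_t^*-f_t(a_t)\big),\qquad \mathrm{Err}(g)=\sum_{t=1}^T\big(f_t^*-f_t(g(x_t))\big),\qquad \Phi(g)=\sum_{\text{leaves }\Lambda}\sqrt{n_\Lambda}.$$

Note that $\sqrt T\le\Phi(g)\le\sqrt{S(g)T}$. For two arms and $d$ binary features, the *price of adaptation* is

$$\mathrm{Price}(T,d)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ \frac{\mathrm{Reg}(T)}{\min_g\{\mathrm{Err}(g)+\sqrt{S(g)T}\}}.$$

There are at most $(8d)^S$ trees with $S$ leaves. A learner that knows the size of the minimizer therefore attains the denominator within a factor $\mathcal O(\sqrt{\log 2d})$ [1].

**An impossibility result.** Without that knowledge, a comparable guarantee exists only in low dimension.

**Corollary 1.** *For any sequence $d=d(T)$, we have $\mathrm{Price}(T,d)\le T^{o(1)}$ if and only if $d=o(\log T)$.*

This is immediate from parts (i) and (ii) of Theorem 3.

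## 3 Low-dimensional contexts

### 3.1 The PAR algorithm: upper and lower regret bounds

Our building block $\mathrm{EW}(\eta)$ is exponential weights with sleeping experts [3] and implicit exploration [12]. Every expert starts with weight one. In round $t$, each awake expert $e$ recommends a distribution $\xi_t^e$ on arms, and $q_t$ is their weighted average. The learner draws $A_t\sim q_t$, receives a loss $\ell_t(A_t)$, and sets

$$\hat\ell_t(a)=\frac{\ell_t(a)\mathbf 1\{A_t=a\}}{q_t(a)+\eta}.$$

It multiplies each awake weight by $\exp(-\eta\langle\xi_t^e,\hat\ell_t\rangle)/\Psi_t$, where $\Psi_t$ is chosen to preserve the total awake weight. A zero loss changes nothing.

PAR uses the parameters

$$L=\lceil10\ln(mKT)\rceil,\qquad \kappa=\frac1{8L},\qquad H=10^4m^2L^2,\qquad \theta_n=\sqrt{KLn}.$$

It has levels $i=0,\dots,I$, where $I=\lceil\log_2T\rceil$, and level $i$ has scale $N_i=2^{I-i}$. Every round enters level $0$. A level either *keeps* a round and plays it, or *refers* it to the next level. Level $I$ keeps every round it receives and plays arbitrarily.

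---

**Algorithm 1: PAR, at level $i<I$ with $N=N_i$**

The level has a counter for each cell, initially zero. It also has a *main learner* $\mathrm{EW}(\sqrt{L/(KN)})$ whose experts are the pairs $(R,a)\in\mathcal R\times[K]$. Expert $(R,a)$ is awake when $x_t\in R$ and recommends $a$.

When round $t$ reaches the level:

1. For each cell $R\ni x_t$ and each $n\in\{1,2,4,\dots,N\}$, the *window* $w=(R,t,n)$ consists of the first $n$ rounds from $t$ onward that reach this level with context in $R$ (fewer if play ends). We call $n$ its length. *Open* it independently with probability $\lambda_n=1/(4m\sqrt{nN})$.
2. Give each newly opened window a score $Z_w=0$ and a *pilot* $\mathrm{EW}(\sqrt{L/(Kn)})$. The pilot has $K+1$ experts, always awake: the $K$ arms and the main learner's current distribution.
3. If some cell containing $x_t$ is suspended, refer the round and skip the remaining steps.
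4. The main learner draws an arm $b_t$. The pilot of each open window $w\ni t$ draws an arm $a_t^w$. Independently, select one of the following options.
   - With probability $1/2$, play $b_t$ and give the main learner the loss $1-Y_t(b_t)$.
   - For each open $w\ni t$, with probability $\kappa$, play $a_t^w$, give its pilot the loss $1-Y_t(a_t^w)$, and add the reward to $Z_w$.
   - For each open $w\ni t$, with probability $\kappa$, play $b_t$ and subtract the reward from $Z_w$.
   - With the remaining probability, play $b_t$.

   All other losses are zero. If more than $2L$ open windows contain $t$, omit the two middle options.
5. If the score of a window of length $n$ reaches $2\theta_n$ for the first time, the window raises an *alarm*, and the counter of every cell containing $x_t$ increases by one. A cell whose counter reaches $H$ has its counter reset and is *suspended* for its next $N$ visits at this level.

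---

The design has three parts. *(1) Learning at one scale.* Level $i$ explores enough to learn any leaf with at least $N_i$ visits. *(2) Detecting smaller leaves.* A pilot concentrates exploration in one cell, where it can beat a main learner that is doing badly. It never does much worse, because the main learner is one of its experts. *(3) Exploring more only where needed.* Repeated alarms send a limited number of nearby rounds to a level that explores more.

**Theorem 1.** *In every environment, PAR satisfies, for every tree $g$,*

$$\mathrm{Reg}(T)\le17\,\mathrm{Err}(g)+C\,m^3J(g)L^{9/2}\sum_{\text{leaves }\Lambda\text{ of }g}\sqrt{Kn_\Lambda}.$$

For continuous features in fixed dimension, $m^3JL^{9/2}$ is polylogarithmic in $KT$. Each round touches only the cells containing $x_t$, so it takes time polynomial in $m$, $K$ and $L$. The proof appears in Appendix B.

**Lower bound.** The sum over leaves cannot be improved. Fix a partition and contexts with all $n_\Lambda\ge K$, and draw the hard instance of [1, Theorem 5.1] independently in each leaf. Observations from other leaves are then uninformative. Every algorithm, even one that knows the partition, has average regret $\Omega(\sum_\Lambda\sqrt{Kn_\Lambda})$, while some labeling of the leaves has $\mathrm{Err}(g)=0$.

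### 3.2 Nonparametric rewards

**Corollary 2.** *Fix $d$ and $K$. Suppose the contexts are i.i.d. with a bounded density on $[0,1)^d$, and $f_t=f(x_t,\cdot)$. PAR has both of the following guarantees without knowing any parameter in them.*

*(a) Suppose $f$ depends only on a nonempty set $\mathcal V$ of coordinates, and*
$$\int|f(x+ue_j,a)-f(x,a)|\,dx\le V|u|^{s_j}\qquad\text{for all }j\in\mathcal V,\ a,\ u,$$
*where $s_j\in(0,1]$ and the integral is over $x$ for which both points lie in the cube. With $1/s=\sum_{j\in\mathcal V}1/s_j$, we have $\mathrm{Reg}(T)\in\tilde{\mathcal O}(T^{(1+s)/(1+2s)})$.*

*(b) Suppose that, for some $b\in[0,d)$ and every $q$, an optimal policy is non-constant on at most $V2^{bq}$ dyadic cubes of side $2^{-q}$. Then $\mathrm{Reg}(T)\in\tilde{\mathcal O}(\sqrt T+T^{b/d})$.*

If all $d$ exponents equal $\beta$, part (a) gives $T^{(\beta+d)/(2\beta+d)}$. This is the minimax rate without a margin condition for the smaller Hölder class [14]. Rewards of bounded variation have $\beta=1$.

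Part (b) assumes no continuity of the rewards. For $b=d-1$ and $d\ge2$ it gives $T^{(d-1)/d}$, whereas a bound in terms of $\sqrt{ST}$ would give $T^{d/(d+1)}$. This exponent is optimal. Take uniform contexts, and choose the rewarding arm at random in each dyadic cube of volume about $1/T$ along one face. The first visit to each such cube costs a constant. The proof of Corollary 2 is in Appendix C.

## 4 High-dimensional contexts

PAR can afford to try every cell around a context. The next theorem shows that when there are too many such cells, no other method succeeds.

**Theorem 2.** *Let $r\ge6$ and $k\ge1$ be integers, and put $S=2^{(r+1)k}$ and $S'=2^{(r-2)k}=S^{1-3/(r+1)}$. Suppose*

$$d\ge2^{4r+1}k\qquad\text{and}\qquad\max\{\sqrt T,S'\}\le B\le\frac1{256}\sqrt{S'T/r}.$$

*Consider i.i.d. uniform contexts on $\{0,1\}^d$ and two Bernoulli arms whose means depend only on the context. Suppose an algorithm has regret at most $B$ whenever both means are constant. Then there is an instance, with means constant on the leaves of a tree with at most $S$ leaves, on which*

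$$\mathrm{Reg}(T)\ge\frac{S'T}{2^{13}\,rB}.$$

As in [11], one arm is safe and the other may carry a hidden signal. The difficulty is that the learner can choose where to explore, using both the context and past rewards. We therefore hide the signal twice. Unknown *address* variables divide the cube into regions, and each region has its own unknown parity. The rewards look like noise until one region has been explored heavily. While they look like noise, the learner cannot locate a region in which to concentrate. The proof appears in Appendix D.

**Theorem 3.** *The price of adaptation satisfies the following.*

*(i) $\mathrm{Price}(T,d)\le C\,8^d\,d\,(d+\log T)^{9/2}$.*

*(ii) $\mathrm{Price}(T,d)\ge2^{c\min\{d,\log T\}}$ whenever $\min\{d,\log T\}\ge C$.*

*(iii) If $d/\log T\to\infty$ and $d\le T^{o(1)}$, then $\mathrm{Price}(T,d)=T^{1/6+o(1)}$.*

In regime (iii), exponential weights with a fixed learning rate already attains the optimal exponent. The proof appears in Appendix E.

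## 5 Conclusion

In fixed dimension, a bandit learner can compete with every dyadic decision tree almost as well as if it knew the partition. With binary features, ignorance of the tree size has a polynomial price once the dimension reaches order $\log T$. We have not determined the exponent when $d\asymp\log T$, or whether the factor $17$ can be replaced by $1$. The logarithmic factors in Theorem 1 are also large. The restriction to oblivious environments cannot be removed in general, by the lower bound for switching in [11].

## A Preliminaries

The first lemma combines the arguments of [3] and [12].

**Lemma 1.** *Run $\mathrm{EW}(\eta)$ for at most $n$ rounds with at most $e^L$ experts, whose awake sets and recommendations are predictable. Suppose that, given the past, $\ell_t\in[0,1]^K$ is independent of $A_t$ and has mean $\mu_t$. Fix $S$ experts, no two of which are ever awake together. Let $\mathcal B$ be the set of rounds in which one of them is awake, and let $\xi_t^*$ be its recommendation. With probability at least $1-2e^{-L}$, for all $u$,*

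$$\sum_{t\in\mathcal B,\,t\le u}\langle q_t-\xi_t^*,\mu_t\rangle\le\frac{(S+2)L}{\eta}+\frac32\eta Kn.$$

*Proof.* Write $\mathbb E_t$ for expectation given the past. Since $q^2/(q+\eta)\ge q-\eta$, we have $\mathbb E_t\langle q_t,\hat\ell_t\rangle\ge\langle q_t,\mu_t\rangle-\eta K$. Also $\mathbb E_t\sum_aq_t(a)\hat\ell_t(a)^2\le K$. The bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and Jensen's inequality now give

$$\mathbb E_t\Psi_t\le\exp\big(-\eta\langle q_t,\mu_t\rangle+\tfrac32\eta^2K\big).$$

For $0\le z\le\eta$ we have $z/(q+\eta)\le z/(q+z)\le\ln(1+z/q)$. Taking $z=\eta\xi_t^*(A_t)\ell_t(A_t)$ and $q=q_t(A_t)$ gives

$$\mathbb E_t\exp(\eta\langle\xi_t^*,\hat\ell_t\rangle)\le1+\eta\langle\xi_t^*,\mu_t\rangle.$$

Apply Ville's inequality to the two resulting supermartingales. With probability at least $1-2e^{-L}$, for all $u$,

$$\sum\big(\ln\Psi_t+\eta\langle q_t,\mu_t\rangle-\tfrac32\eta^2K\big)\le L,\qquad\eta\sum\langle\xi_t^*,\hat\ell_t-\mu_t\rangle\le L,$$

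where the sums run over $t\in\mathcal B$ with $t\le u$. Total weight is conserved, so no weight exceeds $e^L$. Summing the logarithms of the weights of the $S$ experts gives $\sum(-\eta\langle\xi_t^*,\hat\ell_t\rangle-\ln\Psi_t)\le SL$. Adding the three inequalities proves the lemma. ∎

**Lemma 2.** *Let $X$ be a sum of independent Bernoulli variables, with $\mathbb EX=\mu$. For $u\ge0$, each of the events $\{X\ge2\mu+u\}$ and $\{X\le\mu/2-u\}$ has probability at most $e^{-u}$.*

*Proof.* Use $\mathbb Ee^{\pm X}\le\exp((e^{\pm1}-1)\mu)$ and Markov's inequality. ∎

## B Proof of Theorem 1

Fix $g$, and write $\Phi=\Phi(g)$ and $J=J(g)$. Give each level its own independent copy of the reward vectors and of the algorithm's randomness. Only one level plays each round, so the law of the process is unchanged. The set of rounds reaching level $i$ now depends only on the randomness of earlier levels. Let $T_i$ be its size.

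For a round kept by level $i<I$, let $q_t$ and $q_t^w$ be the distributions of the main learner and of the pilot of $w$. Define

$$\rho_t=f_t^*-\langle q_t,f_t\rangle,\qquad\rho_t^w=f_t^*-\langle q_t^w,f_t\rangle,\qquad\sigma_t=f_t^*-f_t(g(x_t)).$$

On rounds that the level refers, set all three to zero. They always lie in $[0,1]$. Summing over the rounds that reach level $i$, put

$$W_i=\sum_t\rho_t,\qquad E_i=\sum_t\sigma_t.$$

Then $\sum_iE_i\le\mathrm{Err}(g)$. For all $i\le I$, let $Q_i=L\sqrt{KL}\;T_i/\sqrt{N_i}$.

Finally, let $\mathrm{Reg}_i$ be the sum, over the rounds kept by level $i$, of the conditional expected regret of the round. The conditioning is on the earlier levels, on which windows of level $i$ are open, and on the past of level $i$. Thus $\mathrm{Reg}(T)=\mathbb E\sum_{i\le I}\mathrm{Reg}_i$, and this sum never exceeds $T$.

We defer the proof of the next lemma to the end of this section.

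**Lemma 3.** *Let $\Gamma=C_0m^3JL^{7/2}\sqrt K\,\Phi$ for a sufficiently large absolute constant $C_0$. For each $i<I$, with probability at least $1-10mTLe^{-L}$,*

$$W_i\le16E_i+Q_i+\Gamma,\qquad Q_{i+1}\le W_i/100,\qquad\mathrm{Reg}_i\le W_i+3Q_i+\Gamma.$$

We have $I+1\le L$ and $10mTL^2e^{-L}\le1/T$. Hence the lemma holds for all levels with probability at least $1-1/T$, and the complementary event adds at most one to the regret.

Put $W=\sum_{i<I}W_i$ and $Q=\sum_{i\le I}Q_i$. Since $N_0\ge T$ and $\Phi\ge\sqrt T$, we have $Q_0\le\Gamma$. The first two inequalities of the lemma give

$$Q\le\Gamma+W/100,\qquad 0.99\,W\le16\,\mathrm{Err}(g)+L\Gamma.$$

Also $\mathrm{Reg}_I\le T_I\le Q_I$. Therefore

$$\sum_{i\le I}\mathrm{Reg}_i\le W+3Q+L\Gamma\le1.03\,W+(L+3)\Gamma\le17\,\mathrm{Err}(g)+3L\Gamma,$$

where we used $L\ge14$. This proves Theorem 1. ∎

### B.1 Proof of Lemma 3

Condition on the earlier levels. The rounds reaching level $i$, and hence all its windows, are then fixed. Write $N=N_i$, and note that $\sqrt N\le\sqrt2\,\Phi$. There are at most $L$ window lengths. For each length $n$, there are at most $mT_i$ windows, and each round lies in at most $mn$ of them.

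Call a leaf $\Lambda$ of $g$ *large* if $n_\Lambda\ge N$, and *small* otherwise. The number $S_+$ of large leaves satisfies $S_+\sqrt N\le\Phi$. Let $h$ be the number of suspensions at this level, $A$ the number of alarms, and $A_-$ the number of alarms raised at contexts in small leaves.

**Step 1: few windows are open.** The expected number of open windows containing a given round is at most $\sum_nmn\lambda_n=\frac14\sum_n\sqrt{n/N}<1$. By Lemma 2, except with probability $(T+L)e^{-L}$, no round lies in more than $2L$ open windows, and for every $n$,

$$\#\{\text{open windows of length }n\}\le\frac{T_i}{2\sqrt{nN}}+L.\tag{1}$$

**Step 2: guarantees for the learners.** Condition on a set of open windows with these properties. On a kept round, the mean loss vector is $\frac12(1-f_t)$ for the main learner and $\kappa(1-f_t)$ for a pilot. On a referred round it is zero. Whether a round is kept is predictable.

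At most $mKT$ experts of the main learner are ever awake. Lemma 1, applied to the large leaves with their labels, gives

$$\sum_{t:\,x_t\text{ in a large leaf}}(\rho_t-\sigma_t)\le2(S_++2)\theta_N+\frac{3Q_i}{L}\le8\sqrt{KL}\,\Phi+\frac{Q_i}2.\tag{2}$$

Next consider an open window $w$ of length $n$. For sums over any initial part of $w$, with $Z_w$ the score at the end of that part,

$$\kappa\sum(\rho_t^w-\rho_t)\le4.5\,\theta_n,\qquad\Big|Z_w-\kappa\sum(\rho_t-\rho_t^w)\Big|\le\theta_n.\tag{3}$$

The first bound is Lemma 1 with the main learner as comparator. The second is the maximal Azuma–Hoeffding inequality, since the increments of $Z_w$ lie in $[-1,1]$ and $\sqrt{2nL}\le\theta_n$. If the cell of $w$ is a leaf of $g$, Lemma 1 with the label of that leaf also gives

$$\kappa\sum(\rho_t^w-\sigma_t)\le4.5\,\theta_n.\tag{4}$$

Except with probability $(2+6mTL)e^{-L}$, inequalities (2)–(4) all hold. Since $\rho_t^w\ge0$, they have two consequences.

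- **(F1)** A window of length $n$ that raises an alarm is *heavy*, meaning that $\kappa\sum_{t\in w}\rho_t\ge\theta_n$.
- **(F2)** An open window of length $n$ whose cell is a leaf of $g$ raises an alarm if $\kappa\sum(\rho_t-\sigma_t)\ge7.5\,\theta_n$ on some initial part.

The conditional regret of round $t$ is $\rho_t+\kappa\sum_{\text{open }w\ni t}(\rho_t^w-\rho_t)$. By (1) and (3),

$$\mathrm{Reg}_i\le W_i+4.5\sum_n\theta_n\Big(\frac{T_i}{2\sqrt{nN}}+L\Big)\le W_i+2.25\,Q_i+23L\sqrt{KL}\,\Phi.$$

This is the third claim of the lemma.

**Step 3: regret in small leaves has many witnesses.** Let $\gamma=400L\sqrt{KL}$. In each small leaf, cut the rounds reaching the level into consecutive *segments*. A segment ends at the first $k$ for which the sum of $\rho_t$ over its first $k$ rounds is at least $\gamma\sqrt k$. A completed segment of length $k$ has $\sum\rho_t\le2\gamma\sqrt k$. The unfinished remainder in leaf $\Lambda$ has $\sum\rho_t\le\gamma\sqrt{n_\Lambda}$.

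Call a completed segment *clean* if $\sum\sigma_t\le\gamma\sqrt k/4$ on it. On every other completed segment, $\sum\rho_t\le8\sum\sigma_t$. Let $W_c$ be the sum of $\rho_t$ over all clean segments. Together with (2), this gives

$$W_i\le8E_i+\frac{Q_i}2+2\gamma\Phi+W_c.\tag{5}$$

Take a clean segment of length $k$ in leaf $\Lambda$, and let $n$ be the power of two in $[k,2k)$. Since $k\le n_\Lambda<N$, we have $n\le N$. The *witnesses* of the segment are the windows $(\Lambda,t,n)$ with $t$ among its first $\lceil k/4\rceil$ rounds.

A witness misses fewer than $k/4$ initial rounds of the segment. By the stopping rule, these contribute at most $\gamma\sqrt k/2$ to $\sum\rho_t$. The rest of the segment is an initial part of the witness, and on it

$$\kappa\sum(\rho_t-\sigma_t)\ge\frac{\kappa\gamma\sqrt k}4\ge\frac{50}{4\sqrt2}\,\theta_n\ge7.5\,\theta_n.$$

By (F2), every open witness raises an alarm in a small leaf.

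We now total the opening probabilities. The witnesses of this segment contribute at least $(k/4)/(4m\sqrt{2kN})$, and different segments have different witnesses. Writing $n(w)$ for the length of $w$, we obtain

$$\sum_{\text{witnesses }w}\lambda_{n(w)}\ge\frac{W_c}{46\gamma m\sqrt N},\qquad\sum_{\text{heavy }w}\lambda_{n(w)}\le\sum_n\lambda_n\frac{\kappa\,mnW_i}{\theta_n}\le\frac{W_i}{32\,\theta_N}.\tag{6}$$

Both bounds in (6) hold for arbitrary sequences $\rho_t,\sigma_t\in[0,1]$.

**Step 4: removing the feedback.** Lemma 2 does not apply directly to (6), because the open windows affect the suspensions and hence $\rho_t$. We use a union bound over the possible suspensions, in the manner of the description-length argument of [6].

Realize the main learner's draws, and the choice of the first option in line 4 of Algorithm 1, by random variables indexed by $t$ and independent of the openings. Condition on these variables and on the reward vectors, leaving the openings random.

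A *record* is any set of pairs $(t,R)$, where round $t$ reaches the level and $x_t\in R$. The pair means that $R$ is suspended after round $t$. A fixed record determines which rounds are kept. It therefore determines the entire run of the main learner, the sequences $\rho_t,\sigma_t$, the heavy windows and the witnesses, all without reference to the openings.

For each record with $h'$ pairs, apply Lemma 2 with $u=(h'+1)L$ to its number of open heavy windows and its number of open witnesses. There are at most $(mT)^{h'}$ such records, so the total failure probability is at most

$$\sum_{h'\ge0}2(mT)^{h'}e^{-(h'+1)L}\le4e^{-L}.$$

Outside this event, both bounds hold for the record that actually occurs. By (F1), (F2) and (6),

$$A\le\frac{W_i}{16\,\theta_N}+(h+1)L,\qquad W_c\le92\gamma m\sqrt N\,\big(A_-+(h+1)L\big).\tag{7}$$

The failure probabilities of Steps 1, 2 and 4 sum to at most $10mTLe^{-L}$. The rest of the proof is deterministic.

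**Step 5: few rounds are referred.** An alarm increases at most $m$ counters, so $h\le mA/H$. If $h\ge1$, then $(h+1)mL/H\le h/2$, and (7) gives

$$h\,\theta_N\le\frac{mW_i}{8H}.\tag{8}$$

This also holds when $h=0$. Each suspension refers at most $N$ rounds, so $T_{i+1}\le hN$. Hence $Q_{i+1}\le\sqrt2\,Lh\,\theta_N\le W_i/100$, which is the second claim.

**Step 6: small leaves raise few alarms.** Consider the maximal nodes $G$ of $g$ whose subtrees contain no large leaf. They partition the union of the small leaves. Each is the root, or the sibling of a node on the path to a large leaf. There are therefore at most $1+JS_+$ of them.

Alarms occur only on kept rounds, so two suspensions of $G$ are separated by at least $N$ visits to $G$. Thus $G$ is suspended at most $n_G/N+1$ times, and at most $H(n_G/N+2)$ alarms occur in it. Moreover, $\sum_Gn_G=\sum_{\text{small }\Lambda}n_\Lambda\le\sqrt N\,\Phi$. It follows that

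$$\sqrt N\,A_-\le H\big(\Phi+2\sqrt N+2JS_+\sqrt N\big)\le6HJ\Phi.$$

By (8), the identity $\gamma\sqrt N=400L\theta_N$ and the choice of $H$,

$$92\gamma m\sqrt N\,hL\le\frac{4600\,m^2L^2}{H}\,W_i\le\frac{W_i}2.$$

Substituting both bounds into (7) gives $W_c\le644\,\gamma mHJ\Phi+W_i/2$. Then (5) yields

$$W_i\le16E_i+Q_i+1300\,\gamma mHJ\Phi.$$

Since $\gamma mH=4\cdot10^6\,m^3L^{7/2}\sqrt K$, this is the first claim. ∎

## C Proof of Corollary 2

Fix a tree $g$ and average Theorem 1 over the contexts. By Jensen's inequality and the density bound,

$$\mathrm{Reg}(T)\in\tilde{\mathcal O}\Big(T\int\big(\max_af(x,a)-f(x,g(x))\big)dx+\sqrt T\sum_\Lambda\sqrt{\mathrm{vol}(\Lambda)}\Big).\tag{9}$$

**Part (a).** Put $\epsilon=T^{-s/(1+2s)}$. For $j\in\mathcal V$, let $\delta_j$ be the smallest power of $1/2$ that is at least $\epsilon^{1/s_j}$. Since $\epsilon^{1/s_j}\ge\epsilon^{1/s}\ge1/T$, the grid with these side lengths is the partition of an admissible tree. It has at most $\epsilon^{-1/s}$ leaves.

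Let $P_j$ average a function over the grid interval in coordinate $j$. It is a contraction in $L^1$, and the hypothesis gives $\|f(\cdot,a)-P_jf(\cdot,a)\|_1\le2V\delta_j^{s_j}\le4V\epsilon$. By telescoping, the leafwise average of $f(\cdot,a)$ is within $4dV\epsilon$ of it in $L^1$. Label each leaf by the arm with the largest average. The integral in (9) is then $\mathcal O(\epsilon)$, so the regret is $\tilde{\mathcal O}(T\epsilon+\sqrt{T\epsilon^{-1/s}})$, as claimed.

**Part (b).** Put $q_*=\lceil(\log_2T)/d\rceil$. Split every cube on which the optimal policy is non-constant into its $2^d$ children, by successive binary splits, and stop at side $2^{-q_*}$. Label a leaf by the optimal policy wherever that policy is constant on it.

The remaining leaves have total volume at most $V2^{(b-d)q_*}\in\mathcal O(T^{b/d-1})$. There are $\mathcal O(2^{bq})$ leaves of side $2^{-q}$. Hence (9) is

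$$\tilde{\mathcal O}\Big(T^{b/d}+\sqrt T\sum_{q\le q_*}2^{q(b-d/2)}\Big)=\tilde{\mathcal O}\big(\sqrt T+T^{b/d}\big).\qquad∎$$

## D Proof of Theorem 2

Set

$$M=\big(128r\lceil B/S'\rceil\big)^2,\qquad\epsilon=M^{-1/2},\qquad n=32B/\epsilon.$$

The assumptions on $B$ give

$$\epsilon\ge\frac{S'}{256\,rB},\qquad n\le\frac T8,\qquad\frac TM\le\frac{S'^2}{2^{14}},\qquad\frac{2n}M\le\frac{S'}2.\tag{10}$$

**The instances.** Let $D=3r^22^rk$ and $b=2^{4r}$, so that $D+kb\le d$. Write a context as $x=(z,y)$, with $z\in\{0,1\}^D$ and $y\in\{0,1\}^{k\times b}$. Any remaining coordinates play no role in the rewards.

Draw indices $\iota=(\iota_1,\dots,\iota_{rk})$ independently and uniformly from $[D]$. The *address* of $x$ is $u(x)=(z_{\iota_1},\dots,z_{\iota_{rk}})$. For every address $u$, draw $\alpha_u$ independently and uniformly from $[b]^k$. Define

$$\chi_\alpha(y)=(-1)^{\sum_{j\le k}y_{j,\alpha(j)}},\qquad\varphi(x)=\chi_{\alpha_{u(x)}}(y).$$

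The functions $\chi_\alpha$ are orthonormal and have mean zero. A tree with at most $2^{rk+k}=S$ leaves computes $\varphi$.

Arm 1 always has mean $1/2+\epsilon/4$. Below, a *pull* means a play of arm 2. We compare three joint laws of $\iota$ and the learner's history.

- Under $P_0$, arm 2 has mean $1/2$.
- Under $P_1$, arm 2 has mean $(1+\epsilon\varphi(x))/2$.
- Under $\tilde P$, arm 2 behaves as in $P_1$ for the first $M$ pulls at each address, and as in $P_0$ afterwards.

Let $\mathcal E$ be the event that there are at most $n$ pulls in total and at most $M$ at each address. The laws $P_1$ and $\tilde P$ agree on outcomes in $\mathcal E$, so $P_1(\mathcal E)=\tilde P(\mathcal E)$.

**Step 1: under $P_0$, no address is explored heavily.** Each pull costs $\epsilon/4$, so Markov's inequality gives $P_0(\text{more than }n\text{ pulls})\le1/8$.

For an ordered $r$-tuple of distinct rounds, let $\tau$ be the fraction of the $D$ coordinates of $z$ on which all $r$ contexts agree. Then $D\tau\sim\mathrm{Bin}(D,2^{1-r})$, and the Chernoff bound gives

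$$P_0(\tau>2^{2-r})\le\exp(-D2^{1-r}/3)=e^{-2r^2k}.$$

Under $P_0$, the indices $\iota$ are independent of the history. Given the history, the rounds of the tuple therefore share an address with probability $\tau^{rk}$. This is at most $S'^{-r}$ when $\tau\le2^{2-r}$.

Let $X$ count the ordered $r$-tuples of distinct pulls that share an address. We obtain

$$\mathbb E_0\big[X\,\mathbf 1\{\text{at most }n\text{ pulls}\}\big]\le n^rS'^{-r}+T^re^{-2r^2k}.$$

If some address has more than $M$ pulls, then $X\ge(M/2)^r$, because $M\ge2r$. By Markov's inequality, (10) and $S'\le2^{rk}$,

$$P_0(\mathcal E^c)\le\frac18+\Big(\frac{2n}{MS'}\Big)^r+\Big(\frac{2T}M\Big)^re^{-2r^2k}\le\frac18+2\cdot2^{-r}\le\frac5{32}.\tag{11}$$

**Step 2: $\tilde P$ is close to $P_0$.** Fix $\iota$, a round $t$ and an address $u$. Let

$$\mathcal L_u(\alpha)=\prod_s\big(1+\epsilon\,\chi_\alpha(y_s)(2Y_s(2)-1)\big),$$

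where $s$ runs over those of the first $M$ pulls at $u$ that occur before $t$. Under $\tilde P$, the likelihood of the history factorizes over addresses. The posterior of $\alpha_u$ is therefore $p_u=\mathcal L_u/\|\mathcal L_u\|_1$, where the norms are those of $\mathbb R^{[b]^k}$.

Let $\tilde P^u$ be obtained from $\tilde P$ by making all pulls at $u$ fair coins. On histories before $t$, the density of $\tilde P$ with respect to $\tilde P^u$ is $b^{-k}\|\mathcal L_u\|_1$. Under $\tilde P^u$, each factor of $\mathcal L_u(\alpha)$ has conditional second moment $1+\epsilon^2$, and there are at most $M$ factors. Hence $\mathbb E_{\tilde P^u}\mathcal L_u(\alpha)^2\le(1+\epsilon^2)^M\le e$. Since $\|p_u\|_2\le1$,

$$\mathbb E_{\tilde P}\|p_u\|_2^2\le\mathbb E_{\tilde P}\|p_u\|_2=b^{-k}\,\mathbb E_{\tilde P^u}\|\mathcal L_u\|_2\le\sqrt{e/b^k}.$$

The posterior mean of $\varphi(x_t)$ is $\bar\varphi_t=\sum_\alpha p_{u(x_t)}(\alpha)\chi_\alpha(y_t)$. The variables $z_t$, $y_t$ and the past are independent, so orthonormality gives $\mathbb E_{\tilde P}\bar\varphi_t^2\le\sqrt{e/b^k}$.

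The conditional laws under $\tilde P$ and $P_0$ differ only in the reward of a pull, and $\mathrm{KL}(\mathrm{Ber}(\frac{1+v}2)\,\|\,\mathrm{Ber}(\frac12))\le v^2$. Apply the chain rule, then (10) and $b^k\ge S'^4$:

$$\mathrm{KL}(\tilde P\,\|\,P_0)\le\sum_{t=1}^T\epsilon^2\,\mathbb E_{\tilde P}\bar\varphi_t^2\le\frac TM\sqrt{\frac e{b^k}}\le\frac{\sqrt e}{2^{14}}.$$

This holds for every $\iota$, and so for the joint laws. By Pinsker's inequality, their total variation distance is at most $1/100$.

**Step 3: the regret.** By (11) and Step 2, $P_1(\mathcal E^c)=\tilde P(\mathcal E^c)\le1/4$. The expected number of rounds with $\varphi(x_t)=1$ is $T/2$. Playing arm 1 in such a round costs $\epsilon/4$, and on $\mathcal E$ the learner does so in all but at most $n$ of them. The regret averaged over the random instance is thus at least

$$\frac\epsilon4\Big(\frac T2-\frac T4-n\Big)\ge\frac{\epsilon T}{32}\ge\frac{S'T}{2^{13}\,rB}.$$

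Some instance has at least this regret. ∎

## E Proof of Theorem 3

**Part (i).** Apply Theorem 1 with $K=2$, $m=2^d$, $J\le d$ and $\Phi(g)\le\sqrt{S(g)T}$.

For the lower bounds, suppose an algorithm has ratio at most $p$ in the definition of the price. Averaging over contexts, its regret is at most $p\sqrt T$ on the constant instances of Theorem 2, and at most $p\sqrt{ST}$ on the $S$-leaf instances. For any admissible $r,k,B$, that theorem therefore gives

$$\mathrm{Price}(T,d)\ge\min\Big\{\frac B{\sqrt T},\ \frac{S'\sqrt T}{2^{13}\,rB\sqrt S}\Big\}.\tag{12}$$

**Part (ii).** Take $r=8$, $k=\lfloor\min\{2^{-33}d,\ \frac1{12}\log_2T\}\rfloor$ and $B=2^{3k/4}\sqrt T$. Then $S=2^{9k}$ and $S'=2^{6k}\le\sqrt T$, and the conditions of Theorem 2 hold once $k\ge5$. Inequality (12) gives $\mathrm{Price}(T,d)\ge2^{3k/4-16}$.

**Part (iii).** Fix $r\ge6$, and take $k=\lfloor\frac{2\log_2T}{3(r+1)}\rfloor$ and $B=T^{2/3}$. Then $S\le T^{2/3}$, and $S'$ is within a factor depending only on $r$ of $T^{2/3-2/(r+1)}$. This exponent exceeds $1/3$ and $d/\log T\to\infty$, so the conditions of Theorem 2 hold for large $T$. Inequality (12) gives a lower bound of order $T^{1/6-2/(r+1)}$, and $r$ is arbitrary.

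For the upper bound, run a single copy of $\mathrm{EW}(T^{-1/3})$ on the experts $(R,a)$, play its arm, and give it every loss. Lemma 1 and the trivial bound $T$ show that, for every $g$,

$$\mathrm{Reg}(T)\le\mathrm{Err}(g)+3L\min\{S(g)T^{1/3},T\}+4T^{2/3}\le\mathrm{Err}(g)+7L\,T^{1/6}\sqrt{S(g)T}.$$

The last step bounds the minimum by the geometric mean. Since $L\in\mathcal O(d+\log T)\le T^{o(1)}$, this completes the proof of Theorem 3. ∎
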